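# Convergence and Divergence of Kernel Adaptive Estimators over Embedded Manifolds under Refinement of the Centers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Persistence of excitation (PE) bounds the ultimate error of a kernel adaptive estimator, but with a constant that depends on the number $n$ of centers. This paper determines when adding centers helps. We consider Matérn kernels of smoothness $\nu>1$ on a compact embedded manifold, centers with fill distance $h$, and an observer with error matrix $-\lambda I$. Suppose the centers are quasi-uniform and are visited regularly, for comparable lengths of time. Then the gradient law is quasi-optimal in the native norm, uniformly in $n$, once $\lambda$ exceeds both the speed divided by $h$ and the adaptation gain times the return time. The first requirement is sharp: on a closed orbit with fixed gains, every placement of centers loses a factor of order at least $1/h$. The dependence on the return time cannot be removed. On any real-analytic torus of dimension at least two, for any centers and gains scheduled in advance, a Baire-generic linear flow and smooth unknown function make the uniform error grow almost exponentially in $1/h$ along a subsequence, although every center is PE. A dead zone that covers the approximation error removes the dependence on the return time.

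## I. Introduction

An adaptive estimator identifies an unknown nonlinearity in a differential equation from one trajectory. In the reproducing kernel Hilbert space (RKHS) embedding method [1], [2], the estimate is a combination of $n$ kernel functions, and a user who wants more accuracy adds centers. This paper asks whether doing so works.

### A. PE Conditions and the Number of Centers

For fixed $n$ the theory is classical. PE makes the error equations exponentially stable [3], [4], and without it small disturbances can make the parameters drift [5]. Kurdila, Narcowich and Ward [6] showed that radial basis functions are PE if the trajectory regularly spends time near each center.

Paruchuri, Guo and Kurdila [7] carried this criterion to kernels on embedded manifolds. For a dead-zone law, they bounded the ultimate native-norm error by a constant $\check c_n$ times the uniform approximation error. This gives a multiple of $\check c_n\eta_n$, where $\eta_n$ is the covering radius of the centers. They left the behavior of this product open. Their simulation uses the plain gradient law, for which the same question arises.

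The difficulty is that the PE level tends to zero as $n$ grows, since an infinite-dimensional space cannot be PE in the native norm [8]. The existing estimates do not overcome this. The fill-distance bounds of [9] grow exponentially with time. The bounds of [8] for offline regression contain the reciprocal of the PE level. The dead-zone results of [10], [11] control the tracking or prediction error. We know of no earlier bound on the ultimate function error of the gradient law that is uniform in $n$, and of no earlier proof of divergence under refinement when all centers are PE.

### B. Summary of New Results

Throughout, the kernel is a Matérn kernel with $\nu>1$, the measurements are noise-free, $\lambda$ is the observer gain and $\gamma$ is the adaptation gain. Let $\Lambda_n$ be the worst ratio of the ultimate native-norm error of the gradient law to the best approximation error. The worst case is taken over the unknown function, with the trajectory held fixed.

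1. **Quasi-optimality (Theorem 1).** Suppose the centers are quasi-uniform and the speed is at most $\bar u$. Suppose also that in each window of length $\Delta$ the trajectory spends between $\tau_0$ and $\tau_1$ time units near each center. Then
$$\Lambda_n\le C\,\frac{\tau_1}{\tau_0}\Big(1+\frac{\bar u}{\lambda h}+\frac{\gamma\Delta}{\lambda}\Big).$$

2. **Closed orbits (Theorem 2).** If $\lambda$ is bounded below and $\gamma/\lambda$ is bounded above, then $\Lambda_n\asymp1+1/(\lambda h)$ for quasi-uniform centers. The lower bound holds for all centers. With fixed gains, no sequence of centers gives native-norm convergence for every unknown function.

3. **Tori (Theorem 3).** Consider linear flows on a real-analytic torus of dimension at least two. With fixed gains and quasi-uniform centers, $\Lambda_n$ grows at most polynomially for almost every frequency vector. In contrast, for any schedule of centers and gains, the uniform error diverges almost exponentially along a subsequence for a generic pair of frequency vector and $C^\infty$ function.

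4. **Dead zones (Theorem 4).** On a closed orbit, the product $\check c_n\eta_n$ of [7] necessarily tends to infinity. Its $L^2$ counterpart is bounded under the visitation condition of item 1, whatever the return time.

Section II reviews the estimator and the sampling estimates. Sections III–VI prove the four results in this order. Section VII gives an explicit example, and Section VIII concludes.

## II. Review of Adaptive Estimation in RKHS

### A. Kernel Spaces over Manifolds

Let $M\subset\mathbb R^d$ be a smooth, compact, connected $k$-dimensional submanifold without boundary. Write $d_M$ for its geodesic distance and $\mathcal B_r(x)$ for its closed balls. The Matérn kernel is
$$\mathcal R(x,y)=\kappa(\|x-y\|^2),\qquad \kappa(r^2)=c_\nu(r/l)^\nu K_\nu(r/l),\qquad\kappa(0)=1,$$
with $\nu>1$. It is positive and strictly positive definite. Put $\mathcal R_x=\mathcal R(x,\cdot)$. Let $\mathcal H$ be its RKHS over $M$, with norm $\|\cdot\|$. We use three standard facts.

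**(F1)** $\mathcal H=H^s(M)$ with equivalent norms, where $s=\nu+k/2$ [12]. In particular, $\mathcal H\subset C^1(M)$.

**(F2)** The series for the Bessel function $K_\nu$ gives $\kappa(\rho)=\kappa_0(\rho)+\rho^\nu\kappa_1(\rho)$, with an extra factor $\log\rho$ in the last term when $\nu$ is an integer. Here $\kappa_0,\kappa_1$ are entire and $\kappa_1(0)\neq0$. Thus every branch of $\kappa$ changes under continuation around $\rho=0$.

**(F3)** By (F2), the integral operator $\mathcal K$ of $\mathcal R$, taken with respect to any smooth positive density, is a classical elliptic pseudodifferential operator of order $-2s$ [13, Ch. 7]. It is positive definite, and hence an isomorphism $H^r\to H^{r+2s}$ for every real $r$.

For centers $\Omega_n=\{x_1,\dots,x_n\}\subset M$, let $\mathcal H_n=\operatorname{span}\{\mathcal R_{x_i}\}$, and let $P_n$ be the orthogonal projection onto $\mathcal H_n$. The residual $v_n=f-P_nf$ vanishes on $\Omega_n$. Put
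$$h=\max_{y\in M}d_M(y,\Omega_n),\qquad q=\tfrac12\min_{i\ne j}d_M(x_i,x_j).$$
The centers are *quasi-uniform* if $h\le\varrho q$ for a fixed $\varrho\ge1$. Any set of centers has a quasi-uniform subset with $\varrho=4$ and fill distance at most $2h$, namely a maximal $h$-separated subset.

We always assume $h\le h_0$ for a fixed small $h_0\le1$. The constants $c,C>0$ may depend on $M$, on the kernel, and on $\varrho$ when quasi-uniformity is assumed. They never depend on $n$.

### B. The Estimator

The plant is $\dot x=F_0(x)+Bf(x)$. The field $F_0$ and the vector $B\ne0$ are known, $f\in\mathcal H$ is unknown, and the measured state remains in $M$. We use the observer from the proof of [7, Theorem 5] and the gradient law:
$$\dot{\hat x}=F_0(x)+\lambda(x-\hat x)+B\hat f_n(t,x),\qquad \dot{\hat f}_n=\Gamma^{-1}B^T(x-\hat x)\,P_n\mathcal R_x .$$
With $e=B^T(x-\hat x)/\|B\|^2$ and $\gamma=\|B\|^2/\Gamma$, these equations give
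$$\dot e=-\lambda e+f(x(t))-\hat f_n(t,x(t)),\qquad \dot{\hat f}_n=\gamma e\,P_n\mathcal R_{x(t)},\tag{1}$$
where $\lambda,\gamma>0$.

We treat the trajectory and $f$ as independent data of (1). Every pair of a flow $\dot x=F(x)$ and a function $f$ occurs: take $F_0=F-Bf$, so that $Bf$ is the error of the nominal model. The same equations arise when the flow drives an additional measured state through $f(x)$.

Let $E_n(f)$ be the supremum, over initial conditions, of $\limsup_{t\to\infty}\|f-\hat f_n(t)\|$, and put
$$\Lambda_n=\sup_{\|f\|\le1}E_n(f).$$
Adding the same element of $\mathcal H_n$ to $f$ and $\hat f_n$ preserves (1), so $E_n(f)=E_n(v_n)$. Hence $\Lambda_n\ge1$ is the best constant in $E_n(f)\le\Lambda_n\|v_n\|$.

**Lemma 1.** *Suppose the trajectory is periodic and no nonzero element of $\mathcal H_n$ vanishes on it. Then (1) has a unique periodic solution. This solution depends linearly and continuously on $f$, and it attracts bounded sets uniformly.*

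*Proof.* For $f=0$, the function $V=\gamma e^2+\|\hat f_n\|^2$ satisfies $\dot V=-2\gamma\lambda e^2$. If $V$ does not decrease over a period, then $e\equiv0$. In that case $\hat f_n$ is constant and vanishes on the orbit, so it is zero. The period map is therefore a strict contraction of the finite-dimensional space $\mathbb R\times\mathcal H_n$ in the norm $\sqrt V$. For general $f$ it is this contraction plus a constant that is linear and continuous in $f$. ∎

### C. Sampling Estimates

For $u\in\mathcal H$, define
$$|u|_n^2=\sum_iu(x_i)^2,\qquad [u]_n^2=\sum_i\max_{\mathcal B_h(x_i)}\big(u^2+h^2|\nabla u|^2\big).$$
The next lemma uses the local polynomial technique of [14].

**Lemma 2.** *Let the centers be quasi-uniform. There is a constant $\epsilon_0\in(0,1/(4\varrho)]$ such that the following hold with $\epsilon=\epsilon_0h$. For $v\in\mathcal H$ vanishing on $\Omega_n$ and for $g\in\mathcal H_n$,*
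$$[v]_n\le Ch^\nu\|v\|,\tag{2}$$
$$h^\nu\|g\|+[g]_n\le C|g|_n,\tag{3}$$
$$\sum_i\min_{\mathcal B_{2\epsilon}(x_i)}g^2\ge\tfrac14|g|_n^2.\tag{4}$$

*Proof.* Work in a fixed finite atlas. Let $D_i\supset\mathcal B_h(x_i)$ be a coordinate ball of radius $Lh$ about $x_i$. If the constant $L$ is large, Markov's inequality gives
$$\max_{D_i}|p|\le2\max_{x_j\in D_i}|p(x_j)|$$
for every polynomial $p$ of degree at most $\lceil s\rceil-1$. The Bramble–Hilbert lemma [15], the embedding $H^s\subset C^1$ and scaling provide such a $p$ with
$$\max_{D_i}\big(|u-p|+h|\nabla(u-p)|\big)\le Ch^\nu|u|_{H^s(D_i)}.$$
Consequently,
$$\max_{D_i}\big(|u|+h|\nabla u|\big)\le C\max_{x_j\in D_i}|u(x_j)|+Ch^\nu|u|_{H^s(D_i)}.$$
The balls $D_i$ have bounded overlap. Squaring and summing gives
$$[u]_n\le C\big(|u|_n+h^\nu\|u\|\big),$$
which proves (2).

Next let $w=\sum_ig(x_i)\psi_i$, where the $\psi_i$ are bumps of radius $q$ with disjoint supports and $\psi_i(x_i)=1$. Then $\|w\|_{H^j}\le Cq^{k/2-j}|g|_n$ for integers $j\le\lceil s\rceil$, and by interpolation also for $j=s$. Since $g=P_nw$, we get $\|g\|\le Ch^{-\nu}|g|_n$. Together with the preceding display, this proves (3).

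Finally, the square root of the left side of (4) is at least $|g|_n-2\epsilon_0[g]_n$. By (3), this is at least $|g|_n/2$ for small $\epsilon_0$. ∎

Applying (2) to a quasi-uniform subset shows that, for arbitrary centers and any $v$ vanishing on them,
$$\|v\|_{C(M)}\le Ch^\nu\|v\|,\qquad\|v\|_{L^2}\le Ch^s\|v\|.\tag{5}$$
If $f$ is smooth, then $f=\mathcal K\phi$ with $\phi\in L^2$, and $\|v_n\|^2=\int\phi v_n$. As in [16], it follows that
$$\|v_n\|\le C_fh^s\qquad(f\in C^\infty(M)).\tag{6}$$
By density, $\|v_n\|\to0$ as $h\to0$ for every $f\in\mathcal H$.

## III. A Quasi-Optimal Bound for the Gradient Law

The following is the visitation condition of [7], with the radius of Lemma 2 and with an upper bound also recorded.

**Condition 1.** The trajectory is Lipschitz with speed at most $\bar u$. In every sufficiently late time interval of length $\Delta$, and for every $i$, it spends at least $\tau_0>0$ time units in $\mathcal B_\epsilon(x_i)$ and at most $\tau_1\le\Delta$ time units in $\mathcal B_h(x_i)$.

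**Theorem 1.** *If the centers are quasi-uniform and Condition 1 holds, then*
$$\Lambda_n\le C\,\frac{\tau_1}{\tau_0}\,\Theta,\qquad\Theta:=1+\frac{\bar u}{\lambda h}+\frac{\gamma\Delta}{\lambda}.$$
*The constant depends only on $M$, the kernel and $\varrho$.*

*Proof.* Put $g=P_nf-\hat f_n$, $v(t)=v_n(x(t))$ and $V=\gamma e^2+\|g\|^2$. Then
$$\dot e=-\lambda e+g(t,x(t))+v,\qquad\dot V=2\gamma e(v-\lambda e)\le\gamma\big(v^2/\lambda-\lambda e^2\big).\tag{7}$$
A *window* is a late interval $J=[t_0,t_0+3\Delta]$, and $\|\cdot\|_J$ denotes the $L^2(J)$ norm. The balls $\mathcal B_h(x_i)$ cover $M$, so
$$\int_J\big(u^2+h^2|\nabla u|^2\big)(x(t))\,dt\le3\tau_1[u]_n^2\qquad(u\in\mathcal H).\tag{8}$$

Fix $a>\|v_n\|$. By (2) and (8), every window satisfies
$$\|v\|_J\le b:=C_1\sqrt{\tau_1}\,h^\nu a .$$
Note that $b^2\le C\Delta a^2$. The trajectory travels between two of the $\epsilon$-balls within time $\Delta$, and these are at least $q$ apart. Hence $1/\Delta\le\varrho\bar u/h$.

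*Step 1: observability.* Let $g_0=g(t_0)$ and $w(t)=g_0(x(t))$. By (1),
$$\|g(t)-g_0\|\le\gamma\sqrt{3\Delta}\,\|e\|_J\qquad(t\in J).\tag{9}$$
Thus $w=\dot e+\lambda e-v+\zeta$ with $\|\zeta\|_J\le3\gamma\Delta\|e\|_J$.

Let $\chi$ equal $1$ on the middle third of $J$ and fall linearly to $0$ at its ends. Multiply the identity for $w$ by $\chi w$ and integrate by parts. Using (4) and Condition 1 on the left, we obtain
$$\frac{\tau_0}4|g_0|_n^2\le\int_J\chi w^2\le\|e\|_J\Big(\|\dot w\|_J+\frac{\|w\|_J}{\Delta}\Big)+\|w\|_J\big((\lambda+3\gamma\Delta)\|e\|_J+b\big).$$
By (3) and (8),
$$\|w\|_J\le C\sqrt{\tau_1}\,|g_0|_n,\qquad\|\dot w\|_J\le C\frac{\bar u}{h}\sqrt{\tau_1}\,|g_0|_n.$$
Therefore
$$|g_0|_n\le C\frac{\sqrt{\tau_1}}{\tau_0}\big(\lambda\Theta\|e\|_J+b\big).\tag{10}$$

*Step 2: quiet windows.* Call $J$ *quiet* if $\lambda^2\|e\|_J^2\le2b^2$, and put $R=(\tau_1/\tau_0)\Theta a$. On a quiet window, (10) and (3) give
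$$|g_0|_n\le Ch^\nu R,\qquad\|g_0\|\le CR.\tag{11}$$
By (9), $\|g(t)\|\le CR$ throughout $J$. At some $t_1\in J$ we have $e(t_1)^2\le\|e\|_J^2/(3\Delta)$, so
$$\gamma e(t_1)^2\le\frac{C\gamma a^2}{\lambda^2}=C\,\frac{\gamma\Delta}{\lambda}\cdot\frac1{\lambda\Delta}\,a^2\le CR^2.$$
By (7), $V$ increases by at most $\gamma b^2/\lambda\le CR^2$ on any part of any window. Hence $V\le CR^2$ at the end of a quiet window.

*Step 3: conclusion.* Across a window that is not quiet, (7) shows that $V$ falls by at least $\gamma b^2/\lambda$. Divide late time into consecutive windows. A quiet one must occur, and afterwards $V\le CR^2$ at every endpoint. Thus $\limsup V\le CR^2$. Now use $\|f-\hat f_n\|^2=\|g\|^2+\|v_n\|^2$ and let $a\downarrow\|v_n\|$. ∎

**Corollary 1.** *Let the trajectory follow a smooth uniquely ergodic flow on $M$ whose invariant measure has a smooth positive density. For quasi-uniform centers, Condition 1 holds for some $\Delta_n$ with $\tau_1/\tau_0\le C$, where $C$ also depends on the density. If $\lambda_n\ge\bar u/h_n+\gamma_n\Delta_n$ and $h_n\to0$, then*
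$$E_n(f)\le C\|f-P_nf\|\to0\qquad\text{for every }f\in\mathcal H.$$

*Proof.* Time averages of continuous functions converge uniformly to their means. Apply this to continuous minorants and majorants of the indicators of the balls in Condition 1. All of these balls have measure comparable to $h^k$. ∎

Remarks on Theorem 1:

1. No element of $\mathcal H_n$ has error below $\|f-P_nf\|$, so Corollary 1 is optimal up to a constant. It uses neither a dead zone nor knowledge of $v_n$.

2. Step 1 follows the classical observability argument [3], [4]. The PE level, which contains the small factor $h^{2\nu}$, drops out because the signal and the disturbance are measured on the same balls.

## IV. The Sharp Constant on Closed Orbits

In this section $M$ is a smooth closed orbit with $\dot x\neq0$. Choose the unit of time so that the period is $2\pi$, and identify $M$ with $\mathbb T=\mathbb R/2\pi\mathbb Z$ through time. Constants may depend on the orbit.

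Here $s=\nu+\frac12>\frac32$. Write $\|\cdot\|_r$ for the Sobolev norm with Fourier weights $\langle m\rangle^r$, where $\langle m\rangle=(1+m^2)^{1/2}$. Write $\partial^{-1}$ for the mean-zero primitive of a mean-zero function. The notation $e\perp\mathcal H_n$ refers to $L^2(\mathbb T,dt)$.

We first show that every set of centers supports an oscillation that the learning law cannot detect on average.

**Lemma 3.** *For any centers, there are a nonzero $g\in\mathcal H_n$ and a real $e\in H^{s+1}(\mathbb T)$ with $e\perp\mathcal H_n$ and*
$$\|e\|_s+\|\dot e+g\|_s\le Ch\|g\|_s.$$

*Proof.* Suppose $0\ne e\perp\mathcal H_n$. Then $\int e\phi=\int e(\phi-P_n\phi)$ for $\phi\in\mathcal H$, so (5) gives $\|e\|_{-s}\le Ch^s\|e\|_0$. The function $r\mapsto\log\|e\|_r$ is convex. Comparing its slopes on $[-s,0]$ and $[s,s+1]$ gives
$$\|e\|_s\le Ch\|e\|_{s+1}.\tag{12}$$

*Even $n$.* The mean-zero elements of $\mathcal H_n$ form a space $S$ of odd dimension $n-1$, because the kernel is positive. The form $\int(\partial^{-1}g)\phi$ is skew on $S$, so it has a null vector $g\ne0$.

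The functional $\phi\mapsto\int(\partial^{-1}g)\phi$ on $\mathcal H_n$ vanishes on $S$. It therefore equals $\beta\int\phi$ for some constant $\beta$. Put $e=\beta-\partial^{-1}g$. Then $e\perp\mathcal H_n$ and $\dot e+g=0$. By (12), $\|e\|_s\le Ch(\|e\|_s+\|g\|_s)$, which suffices for small $h_0$.

*Odd $n$.* We complexify. Let $D=-\mathrm i\,d/dt$, let $W$ be multiplication by $\exp(\mathrm it)$, and put
$$\mathcal K_\alpha=(1-\alpha)\mathcal K+\alpha W^{-1}\mathcal KW,\qquad0\le\alpha\le1.$$
Each $\mathcal K_\alpha$ is positive definite, and $\mathcal K_\alpha-\mathcal K$ has order $-2s-1$. So $\mathcal K_\alpha$ is elliptic and invertible on the Sobolev scale. The bounds are uniform in $\alpha$ by compactness.

Let $\delta_j$ be the Dirac mass at the time $t_j$ of the center $x_j$, so that $\mathcal K\delta_j=\mathcal R_{x_j}$. Consider the Hermitian matrices
$$(G_\alpha)_{ij}=\big\langle(D+\tfrac12)^{-1}\mathcal K_\alpha\delta_j,\ \mathcal K_\alpha\delta_i\big\rangle_{L^2}.$$
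We have
$$\mathcal K_1\delta_j=\exp(\mathrm it_j)W^{-1}\mathcal K\delta_j,\qquad W(D+\tfrac12)W^{-1}=D-\tfrac12.$$
Complex conjugation turns $D+\frac12$ into $-(D-\frac12)$, and the functions $\mathcal K\delta_j$ are real. Hence
$$G_1=-U^*\overline{G_0}\,U,\qquad U=\operatorname{diag}\big(\exp(\mathrm it_j)\big).$$
Since $n$ is odd, $\det G_1=-\det G_0$. The determinant is real and continuous in $\alpha$, so some $G_\alpha$ has a null vector $\xi\neq0$.

Put $g_1=\sum_j\xi_j\mathcal R_{x_j}$ and $e=S_\alpha g_1$, where
$$S_\alpha=\mathcal K^{-1}\mathcal K_\alpha(D+\tfrac12)^{-1}\mathcal K_\alpha\mathcal K^{-1}.$$
Then $\langle e,\mathcal K\delta_i\rangle_{L^2}=(G_\alpha\xi)_i=0$, so $e\perp\mathcal H_n$.

The operators $\mathcal K^{-1}\mathcal K_\alpha$ and $\mathcal K_\alpha\mathcal K^{-1}$ are invertible and differ from $I$ by operators of order $-1$. Thus $S_\alpha$ is invertible of order $-1$, and $DS_\alpha-I$ has order $-1$. With (12), this gives
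$$\|e\|_s+\|De-g_1\|_s\le C\|g_1\|_{s-1}\le C\|e\|_s\le Ch\|e\|_{s+1}\le Ch\|g_1\|_s.$$
The pair $(e,-\mathrm ig_1)$ therefore satisfies the required inequality. Take its real or its imaginary part, whichever has the larger second component. ∎

The next lemma controls the motion of the estimate within one period.

**Lemma 4.** *Let $e\in H^s(\mathbb T)$ and $e\perp\mathcal H_n$. There is a periodic $Z:\mathbb T\to\mathcal H_n$ with mean zero and $\dot Z=e\,P_n\mathcal R_{x(t)}$. The function $z(t)=Z(t)(x(t))$ satisfies $\|z\|_s\le C\|e\|_s$.*

*Proof.* Let $(\phi_j)$ be an $\mathcal H$-orthonormal basis of $\mathcal H_n$. Each $e\phi_j$ has mean zero, so we may set
$$Z(t)=\sum_j\partial^{-1}(e\phi_j)(t)\,\phi_j.$$
Let $Z_{mp}$ be the Fourier coefficients of $(t,\tau)\mapsto Z(t)(x(\tau))$. The space $H^{s-1}$ is an algebra, and the inclusion $H^s\subset H^{s-1}$ is Hilbert–Schmidt on the circle. Hence
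$$\sum_{m,p}\langle m\rangle^{2s}\langle p\rangle^{2s}|Z_{mp}|^2\le C\sum_j\|e\phi_j\|_{s-1}^2\le C\|e\|_{s-1}^2\sum_j\|\phi_j\|_{s-1}^2\le C\|e\|_{s-1}^2.$$
The $r$th Fourier coefficient of $z$ is $\sum_{m+p=r}Z_{mp}$. The claim follows from the Cauchy–Schwarz inequality and the bound
$$\sum_{m+p=r}\langle m\rangle^{-2s}\langle p\rangle^{-2s}\le C\langle r\rangle^{-2s}.\qquad∎$$

**Theorem 2.** *Let $M$ be a closed orbit.*

*(a) For all centers and all gains,*
$$\Lambda_n\ge\frac{c}{(1+\lambda+\gamma)h}.$$

*(b) Fix $\lambda_0,\gamma_0>0$. If the centers are quasi-uniform, $\lambda\ge\lambda_0$ and $\gamma\le\gamma_0\lambda$, then*
$$\Lambda_n\asymp1+\frac1{\lambda h},\qquad\sup_{\|f\|\le1}\limsup_{t\to\infty}\|f-\hat f_n(t)\|_{L^2}\asymp h^s\Big(1+\frac1{\lambda h}\Big),$$
*with constants that also depend on $\lambda_0$ and $\gamma_0$.*

*Proof.* (a) Take $e,g$ from Lemma 3 and $Z,z$ from Lemma 4. Define
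$$f=\dot e+g+\lambda e+\gamma z,\qquad\hat f_n(t)=g+\gamma Z(t).\tag{13}$$
Then $(e,\hat f_n)$ is a periodic solution of (1), and
$$\|f\|\le C(1+\lambda+\gamma)h\|g\|.$$
Lemma 1 shows that $f\ne0$. The time average of $\hat f_n$ is $g$, so
$$E_n(f)\ge\|f-g\|\ge\|g\|-\|f\|.$$
Thus $\Lambda_n\ge c/((1+\lambda+\gamma)h)-1$. Combining this with $\Lambda_n\ge1$ proves (a).

(b) Condition 1 holds with $\Delta=2\pi$ and $\tau_0\asymp\tau_1\asymp h$. The first assertion follows from Theorem 1 and part (a).

For the second assertion, Lemma 1 lets us consider only the periodic solution. Along it $V$ is periodic, so every window in the proof of Theorem 1 is quiet. The upper bound then follows from (11), (3), (5) and $\|u\|_{L^2}\le Ch^{1/2}[u]_n$.

For the lower bound, (3) and (4) give $\|u\|_{L^2}\ge ch^s\|u\|$ for $u\in\mathcal H_n$. For the function $f$ in (13), this yields
$$\|f-g\|_{L^2}\ge ch^s\|P_nf-g\|-\|v_n\|_{L^2}\ge h^s\Big(\frac c{\lambda h}-C\Big)\|f\|.$$
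Moreover, some nonzero trigonometric polynomial $f$ of degree at most $n$ satisfies $f\perp\mathcal H_n$. Its $L^2$ distance from $\mathcal H_n$ is at least $cn^{-s}\|f\|\ge ch^s\|f\|$. The two bounds together prove the claim. ∎

**Corollary 2.** *On a closed orbit, let $h_n\to0$, $\lambda_n\ge\lambda_0$ and $\gamma_n\le\gamma_0\lambda_n$. For quasi-uniform centers, $E_n(f)\to0$ for every $f\in\mathcal H$ if and only if $\inf_n\lambda_nh_n>0$. If this infimum is zero, then for any placement of the centers, $\sup_nE_n(f)=\infty$ on a residual subset of $\mathcal H$.*

*Proof.* By Lemma 1, each $E_n$ is a continuous seminorm. Apply Theorem 2 and the uniform boundedness principle. ∎

Remarks on Theorem 2:

1. With fixed gains, exactly one order of $L^2$ accuracy is lost in the worst case. A similar loss for Galerkin methods applied to first-order hyperbolic equations was found by Dupont [17].

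2. The determinant argument in Lemma 3 was suggested by the Nielsen–Ninomiya doubling theorem for lattice derivatives [18]. That theorem is not used here.

## V. Divergence on Invariant Tori

Let $k\ge2$, let $x:\mathbb T^k\to\mathbb R^d$ be a real-analytic embedding with image $M$, and consider the linear flows $\theta(t)=\theta_0+\omega t$. We identify $M$ with $\mathbb T^k$.

The vector $\omega$ is *nonresonant* if $m\cdot\omega\ne0$ for every nonzero $m\in\mathbb Z^k$. The flow is then uniquely ergodic, so every finite set of centers satisfies the sufficient condition for PE in [7, Theorem 4].

We need two lemmas about resonant flows. The first shows that one orbit usually determines an element of $\mathcal H_n$.

**Lemma 5.** *Fix the centers and $\omega\neq0$. For almost every $\theta$, no nonzero element of $\mathcal H_n$ vanishes on the orbit $\theta+\mathbb R\omega$.*

*Proof.* We use induction on $n$. The case $n=1$ is clear, since the kernel is positive. Let $x_i=x(\theta_i)$ and $\rho_i(\theta)=\|x(\theta)-x_i\|^2$.

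Choose a small closed disc about $0$ in the complex $t$-plane with two properties. The functions $\rho_i(\theta_n+\omega t)$, $i<n$, have no zeros in it. The function $\rho_n(\theta_n+\omega t)$ has only its double zero at $t=0$.

Take a real $\theta$ near $\theta_n$ whose orbit misses $\theta_n$ and satisfies the induction hypothesis. The first $n-1$ functions remain zero-free on the disc. By Rouché's theorem, $\rho_n(\theta+\omega t)$ has two zeros there. They are not real, so they form a conjugate pair and are simple.

Suppose that $\sum_i\xi_i\kappa(\rho_i(\theta+\omega t))=0$ for real $t$. The terms with $i<n$ extend holomorphically to the disc. By (F2), $\kappa(\rho_n(\theta+\omega t))$ does not. So $\xi_n=0$, and the other coefficients vanish by induction.

The $n$ kernel functions are thus independent on this orbit. Hence there are times $t_1,\dots,t_n$ with
$$\det\big[\kappa(\rho_i(\theta+\omega t_j))\big]\ne0.$$
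As a function of $\theta$, this determinant is continuous, and it is real-analytic off a finite set. The complement of that set is connected because $k\ge2$. The determinant is therefore nonzero almost everywhere. ∎

The second lemma shows that this determination is exponentially unstable.

**Lemma 6.** *Let $\mathcal N\subset M$ be open with $\overline{\mathcal N}\ne M$. There is $c>0$ such that, for any centers with sufficiently small $h$, some $g\in\mathcal H_n$ satisfies*
$$\|g\|_{C(M)}=1,\qquad\|g\|_{C^r(\mathcal N)}\le C_r\exp(-c/h)\quad\text{for all }r.$$
*The constants depend on $\mathcal N$ but not on the centers.*

*Proof.* Passing to a subset, we may assume that the centers are quasi-uniform. Fix $\eta_*\notin\overline{\mathcal N}$. The kernel $\mathcal R(\theta,\eta)$ is analytic near $\overline{\mathcal N}\times\{\eta_*\}$. So there is $r_0>0$ such that each of its $\theta$-derivatives extends holomorphically in $\eta$ to the polydisc of radius $2r_0$ about $\eta_*$, with a bound uniform in $\theta\in\overline{\mathcal N}$.

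Let $Q$ be the real cube of half-side $r_0$ about $\eta_*$. On $Q$, the Taylor polynomial of degree less than $p$ in each variable approximates any such derivative of order at most $r$ to within $C_r2^{-p}$.

The cube contains at least $ch^{-k}$ centers. Choose $p\asymp1/h$ with $p^k$ smaller than their number. There is then a unit vector $\xi$, supported on these centers, such that $\sum_i\xi_i\delta_{x_i}$ annihilates all those polynomials. For $g=\sum_i\xi_i\mathcal R_{x_i}$ we obtain
$$\|g\|_{C^r(\mathcal N)}\le C_r\sqrt n\,2^{-p}.$$

By (3), the kernel matrix $\mathbb K$ satisfies $y^T\mathbb Ky\le Ch^{-2\nu}|\mathbb Ky|^2$ for all $y\in\mathbb R^n$. Its eigenvalues are therefore at least $ch^{2\nu}$, and
$$\sqrt n\,\|g\|_{C(M)}\ge|\mathbb K\xi|\ge ch^{2\nu}.$$
Normalize $g$ and use $n\le Ch^{-k}$. ∎

**Theorem 3.** *Let $M$ be a real-analytic torus as above.*

*(a) Suppose $|m\cdot\omega|\ge c_\omega|m|^{-\sigma}$ for all nonzero $m\in\mathbb Z^k$. For fixed gains and quasi-uniform centers,*
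$$\Lambda_n\le Ch^{-\sigma},\qquad E_n(f)\le C_fh^{s-\sigma}\quad(f\in C^\infty(M)).$$
*The constants also depend on $\omega$, $c_\omega$, $\sigma$ and the gains.*

*(b) Prescribe any sequence of center sets with $h_n\to0$, any positive gains $\lambda_n,\gamma_n$, and any positive numbers $\beta_n\to0$. There is a residual set of pairs $(\omega,f)\in\mathbb R^k\times C^\infty(M)$, with $\omega$ nonresonant, for each of which the following holds. For infinitely many $n$, and for all initial conditions of the flow and of the estimator,*
$$\limsup_{t\to\infty}\|f-\hat f_n(t)\|_{C(M)}>\exp(\beta_n/h_n).$$

*Proof.* (a) We verify Condition 1 with $\Delta\asymp h^{-\sigma}$. This order for the filling time is known [19]. Let $\psi$ be a smooth bump at scale $h$ that lies below the indicator of $\mathcal B_\epsilon(x_i)$, or above that of $\mathcal B_h(x_i)$. It can be chosen so that
$$\hat\psi(0)\asymp h^k,\qquad|\hat\psi(m)|\le C_Lh^k(1+h|m|)^{-L}\quad\text{for all }L.$$
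Let $\chi\ge0$ be a fixed nonzero smooth compactly supported function lying correspondingly below or above the indicator of $[0,1]$. Uniformly in $\theta$,
$$\frac1\Delta\int\chi(t/\Delta)\,\psi(\theta+\omega t)\,dt=\hat\psi(0)\int\chi+O\Big(\sum_{m\ne0}\frac{|\hat\psi(m)|}{(\Delta\,m\cdot\omega)^2}\Big).$$
The numbers $m\cdot\omega$ with $|m|\le N$ are $cN^{-\sigma}$-separated. Hence
$$\sum_{0<|m|\le N}(m\cdot\omega)^{-2}\le CN^{2\sigma}.$$
Dyadic summation bounds the error term by $Ch^k(h^{-\sigma}/\Delta)^2$.

A large multiple $\Delta$ of $h^{-\sigma}$ thus gives $\tau_0\asymp\tau_1\asymp\Delta h^k$. Dirichlet's theorem forces $\sigma\ge k-1\ge1$. The claim now follows from Theorem 1 and (6).

(b) Put $R_n=\exp(\beta_n/h_n)$. Call an open set of pairs *bad at level $n$* if the asserted inequality holds, for that $n$ and all initial conditions, at each of its pairs with $\omega$ nonresonant. We show that, for every $N$, the union of the open sets that are bad at some level $n\ge N$ is dense. The nonresonant vectors form a dense $G_\delta$, so (b) then follows from Baire's theorem.

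*Step 1: a large periodic solution.* Fix $\omega_*\in\mathbb Q^k\setminus\{0\}$ and $f_0\in C^\infty(M)$. The flow of $\omega_*$ is periodic. By Lemma 5, there is one closed orbit $\mathcal O$, through a point $\theta_*$, to which Lemma 1 applies for every $n$.

Choose a neighborhood $\mathcal N$ of $\mathcal O$ with $\overline{\mathcal N}\ne M$, and a smooth $\psi$ supported in $\mathcal N$ and equal to $1$ on $\mathcal O$. Let $g_n$ and $c$ be given by Lemma 6. Since $\psi g_n=g_n$ on $\mathcal O$, the periodic solution for the unknown function $\psi g_n$ is $(e,\hat f_n)=(0,g_n)$, whatever the gains. Put
$$f_*=f_0\pm\exp\big(c/(2h_n)\big)\,\psi g_n.$$
With either sign, $f_*\to f_0$ in $C^\infty(M)$ as $n\to\infty$.

By linearity, one of the signs gives a periodic solution $(e_*,\hat f_*)$, with time $0$ at $\theta_*$, such that
$$\|\hat f_*(0)\|_{C(M)}\ge\exp\big(c/(2h_n)\big).$$
Fix $n\ge N$ so large that $f_*$ is as close to $f_0$ as desired and
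$$\|f_*-\hat f_*(0)\|_{C(M)}>R_n+1.\tag{14}$$

*Step 2: nearby flows.* We claim that some neighborhood of $(\omega_*,f_*)$ is bad at level $n$. Otherwise there are pairs $(\omega^j,f^j)\to(\omega_*,f_*)$, with $\omega^j$ nonresonant, and corresponding solutions with
$$\limsup_{t\to\infty}\|f^j-\hat f_n(t)\|_{C(M)}\le R_n.$$
By the first equation in (1), these solutions eventually lie in one bounded set $Y\subset\mathbb R\times\mathcal H_n$ that is independent of $j$.

Lemma 1 provides a multiple $T$ of the period of $\mathcal O$ with the following property. For the data $(\theta_*,\omega_*,f_*)$, every solution starting in $Y$ satisfies
$$\|\hat f_n(T)-\hat f_*(0)\|_{C(M)}<\tfrac14.$$
By continuous dependence, the same holds with $\frac12$ for all data $(\theta,\omega,f)$ near $(\theta_*,\omega_*,f_*)$.

The orbit of $\omega^j$ passes arbitrarily close to $\theta_*$ at arbitrarily late times. For large $j$, the estimate therefore returns to within $\frac12$ of $\hat f_*(0)$ at arbitrarily late times. By (14), this contradicts the assumed bound. ∎

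Remarks on Theorem 3:

1. Almost every $\omega$ satisfies the hypothesis of (a) for each $\sigma>k-1$. If $s>k-1$, which is automatic for $k\le4$, fixed gains and quasi-uniform centers therefore give convergence for all smooth $f$ and almost all $\omega$. The same estimator diverges for generic pairs.

2. Part (b) allows every gain schedule that is chosen without knowledge of the flow. Corollary 1 gives convergence for every nonresonant $\omega$ when the gains use $\Delta_n$. Some dependence on the return time in Theorem 1 is thus unavoidable.

3. The mechanism is a Runge phenomenon. The trajectory lingers near a closed curve, and the estimator fits $f$ on that curve and extrapolates. Deducing generic behavior from periodic approximations goes back to Anosov and Katok [20].

## VI. Implications for the Dead-Zone Law

We return to a general manifold $M$ and replace the second equation of (1) by
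$$\dot{\hat f}_n=\gamma e_D\,P_n\mathcal R_{x(t)},\qquad e_D=\operatorname{sgn}(e)\max(|e|-\Phi,0).\tag{15}$$
When $B$ is a coordinate vector, the choice $\Phi=\|v_n\|_{C(M)}/\lambda$ gives the law of [7, Theorem 5], with the residual measured over all of $M$.

**Theorem 4.** *Let the centers be quasi-uniform, and use the law (15).*

*(a) Suppose Condition 1 holds and $\lambda\Phi\ge\|v_n\|_{C(M)}$. Then every solution satisfies*
$$\limsup_{t\to\infty}\Big(\|f-\hat f_n(t)\|_{L^2}+h^s\|P_nf-\hat f_n(t)\|\Big)\le C\Big(\lambda+\frac{\bar u}h\Big)\Phi,$$
*where $C$ is independent of $\Delta,\tau_0,\tau_1$ and the gains.*

*(b) Let $M$ be a closed orbit and $\Phi=\|v_n\|_{C(M)}/\lambda$. Suppose that*
$$\limsup_{t\to\infty}\|P_nf-\hat f_n(t)\|\le\check c_n\|v_n\|_{C(M)}$$
*for all $f\in\mathcal H$ and all initial conditions. Then $\check c_n\ge ch^{-\nu}$.*

*Proof.* (a) We begin with the standard Lyapunov argument used in [7], [10]. Put $g=P_nf-\hat f_n$ and $V=\gamma e_D^2+\|g\|^2$. Then
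$$\dot V=2\gamma e_D\big(v_n(x(t))-\lambda e\big)\le-2\gamma\lambda e_D^2.$$
So $e$, $g$ and $\dot e$ are bounded, and Barbalat's lemma gives $e_D\to0$. Hence $\dot g\to0$ and $\limsup|e|\le\Phi$.

Let $g_0=g(t_0)$ and $\ell=\epsilon/\bar u$. For each $i$, choose $t_i\in[t_0,t_0+\Delta]$ with $x(t_i)\in\mathcal B_\epsilon(x_i)$. The trajectory stays in $\mathcal B_{2\epsilon}(x_i)$ during $[t_i,t_i+\ell]$. Integrating the equation for $e$ over this interval gives, as $t_0\to\infty$,
$$\min_{\mathcal B_{2\epsilon}(x_i)}|g_0|\le\Big|\frac1\ell\int_{t_i}^{t_i+\ell}g_0(x(t))\,dt\Big|\le\Big(\frac2\ell+2\lambda\Big)\Phi+o(1).$$
By (4) and $n\le Ch^{-k}$,
$$|g_0|_n\le Ch^{-k/2}(\lambda+\bar u/h)\Phi+o(1).$$
Now use (3), together with $\|g_0\|_{L^2}\le Ch^{k/2}[g_0]_n$ and $\|v_n\|_{L^2}\le C\lambda\Phi$.

(b) Let $f$ be a smooth bump of height $1$ supported between two adjacent centers. Then $P_nf=0$ and $\Phi=1/\lambda$. Make the support so short that the periodic solution of $\dot e=-\lambda e+f(x(t))$ satisfies $|e|\le1/(2\lambda)$.

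Let $L\in\mathcal H_n$ equal $1$ at $x_1$ and $0$ at the other centers. By (3), $\|L\|_{C(M)}\le C$. Applying (5) to $\Omega_n\setminus\{x_1\}$ gives $\|L\|\ge ch^{-\nu}$.

Take the constant estimate $\hat f_n=L/(2\|L\|_{C(M)})$. The corresponding periodic state error satisfies $|e|\le\Phi$. This pair solves (15), and $\|P_nf-\hat f_n\|\ge ch^{-\nu}$ for all time. ∎

Remarks on Theorem 4:

1. On a closed orbit $\eta_n\ge h$, so part (b) gives $\check c_n\eta_n\ge ch^{1-\nu}\to\infty$. The product left open in [7] cannot be bounded in the native norm. In $L^2$, part (a) replaces $\check c_n$ by $C(1+\bar u/(\lambda h))$, whose product with $h$ is bounded for fixed $\lambda$.

2. Take fixed gains and $\Phi=\|v_n\|_{C(M)}/\lambda$. By (5) and (6), the ultimate error is $O(h^{\nu-1})$ in $L^2$ for every $f\in\mathcal H$. It is $O(h^{\nu-1})$ in the native norm for every smooth $f$. With quasi-uniform centers, the dead-zone law therefore converges on the very pairs for which Theorem 3(b) shows that the gradient law diverges.

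## VII. An Explicit Example

Let $x(t)=(\cos t,\sin t)$, and take an even number $n$ of equally spaced centers. Put
$$g=\sum_i(-1)^i\mathcal R_{x_i},\qquad e=-\partial^{-1}g.$$
The function $g$ has mean zero and is even about every center. So $e$ is odd about every center, and $e\perp\mathcal H_n$.

By (13), for the unknown function $f=\lambda e+\gamma z$, the limiting estimate has time average $g=-\dot e$. As $\gamma\to0$, we have $f\to\lambda e$ and $\hat f_n\to g$. The estimator thus learns $-\dot f/\lambda$ in place of $f$.

Only odd multiples of the frequency $n/2$ occur in $g$. In this limit,
$$\|\hat f_n\|_{L^2}\ge\frac n{2\lambda}\|f\|_{L^2}.$$
The overshoot grows with $n$, although the trajectory passes through every center once in each period.

## VIII. Conclusion

Persistent excitation of every center does not ensure that a kernel adaptive estimator improves as centers are added. For the Matérn kernels and the observer considered here, the gradient law is quasi-optimal under balanced visitation when its gains account for the spacing of the centers and for the return time. The first requirement is exact on closed orbits. Ignoring the second allows almost exponential divergence on tori, which a suitable dead zone prevents.

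We have not determined the optimal dependence on $\Delta$ and $\tau_1/\tau_0$ in Theorem 1, or the optimal exponent in Theorem 3(a). All the results concern ultimate errors and do not estimate the length of the transient.
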